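# A DIMENSION-FREE DICHOTOMY FOR NONEXPANSIVE MAPPINGS THAT FIX A BALL IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real reflexive Banach space, for instance any finite-dimensional normed space, and let $T$ be a nonexpansive mapping from the closed unit ball of $E$ into $E$. Suppose that $T$ fixes every point of norm at most $r>0$ and sends the unit sphere into the open unit ball. We prove that, for every $m$, either $E$ contains a 2-isomorphic copy of $\ell_\infty^m$, or the Banach–Mazur distance from $E$ to a Hilbert space is at most a constant $K(r,m)$. The constant, which is obtained by compactness, does not depend on the dimension. Neither smoothness nor strict convexity is assumed. In particular, reflexive spaces with a common cotype bound that admit nonexpansive retractions onto bodies with a bounded ratio of outer to inner radius are uniformly isomorphic to Hilbert spaces.

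## 1. Introduction

Let $E$ be a real Banach space with closed unit ball $B_E$, and let $C\subset E$. A mapping $T:C\to E$ is *nonexpansive* if its Lipschitz constant is at most one. We write $F(T)$ for its fixed point set. A subset of $C$ is a *nonexpansive retract* of $C$ if it is the range of an idempotent nonexpansive self-mapping of $C$.

When $T$ takes values outside $C$, an iteration needs a way back into $C$. In Hilbert space, Xu and Yin [24] used the nearest point projection. In Banach spaces, Song and Chen [21] and Jung [14] assumed that there is a sunny nonexpansive retraction $Q$ of $E$ onto $C$. Thus Theorem 3.3 of [14] concerns the viscosity scheme
$$x_{n+1}=\lambda_n g(x_n)+(1-\lambda_n)QTx_n ,$$
where $g$ is a strict contraction and $T$ is weakly inward. The natural domains for boundary conditions such as Rothe's condition $T(\partial C)\subset C$ are bounded convex bodies. So one would like to know how far from Hilbert space the retraction hypothesis allows one to go on such domains.

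In 1967, de Figueiredo and Karlovitz [8] proved that, in dimension at least three, the radial retraction onto $B_E$ is nonexpansive only in Hilbert spaces. In 1974, Bruck [4] reached the same conclusion whenever some bounded *smooth* convex body is a nonexpansive retract; see also [9, 20]. In dimension two every closed convex set is such a retract [17]. Retracts with corners were studied by Gruber [10], Beauzamy and Maurey [1], and Davis and Enflo [6].

Once corners are allowed, the isometric conclusion fails in two ways. If $H$ is a Hilbert space, then $B_H\times B_H$ is a nonexpansive retract of $H\oplus_pH$. Also, the unit ball of $\ell_\infty^n$ is a nonexpansive retract, although the distance from this space to Euclidean space is $\sqrt n$.

On the other hand, the classical isomorphic characterizations of Hilbert space require retractions onto many sets. Lindenstrauss and Tzafriri [18] assumed that all closed subspaces are complemented. Hájek and Medina [11] assumed that all compact convex sets are Lipschitz retracts. Very recently, Wu [23] obtained rigidity theorems for locally compact Lipschitz perturbations of the identity, for asymptotically transitive norms and for Bochner spaces.

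In this paper we show that, in reflexive spaces, large copies of $\ell_\infty^m$ are the only obstruction to a dimension-free isomorphic form of Bruck's theorem. Write $d(E)$ for the Banach–Mazur distance from $E$ to a Hilbert space. Our main result, Theorem 3.3, is the following.

> *For $0<r<1$ and $m\in\mathbb N$ there is $K(r,m)<\infty$ with this property. Let $E$ be reflexive, and let $T:B_E\to E$ be nonexpansive, with $Tx=x$ for $\|x\|\le r$ and $\|Tx\|<1$ for $\|x\|=1$. Then $E$ contains a 2-isomorphic copy of $\ell_\infty^m$, or $d(E)\le K(r,m)$.*

The boundary condition is a strict form of Rothe's condition. After translation and scaling, every nonexpansive retraction of $E$ onto a bounded set with interior points satisfies the hypotheses on $T$. We also obtain a dimension-free isomorphic form of Kakutani's theorem [15] for strictly convex reflexive spaces (Corollary 3.2).

The main content is the uniformity of $K$. To our knowledge, no such bound has appeared before, even for finite-dimensional spaces with a prescribed modulus of convexity. It would not be enough to show that an ultraproduct of counterexamples is a Hilbert space. Indeed, if $p_n\to2$ slowly, then $d(\ell_{p_n}^n)\to\infty$, while the ultraproduct of these spaces is a Hilbert space.

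We use ultraproducts instead to count invariant subspaces. A volume argument shows that the contractive finite rank perturbations of the identity have only finitely many common invariant subspaces. John's ellipsoid produces one of them. We then split off a uniformly Hilbertian summand from each space so that this invariant subspace disappears and no new one is created. A minimal counterexample therefore cannot exist.

## 2. Preliminaries

All spaces are real. We take $d(E)$ to be the infimum of those $K\ge1$ for which some inner product norm satisfies $\|x\|\le|x|\le K\|x\|$ on $E$, and $d(E)=\infty$ if there is no such $K$. A *$\lambda$-copy* of $\ell_\infty^m$ is a subspace at Banach–Mazur distance at most $\lambda$ from $\ell_\infty^m$.

A linear operator $S$ is *contractive* if $\|S\|\le1$. Its *defect* is the rank of $I-S$. A subspace is *1-complemented* if it is the range of a contractive projection. For such a projection $P$, comparing $\|x\|$ with $(\|Px\|^2+\|x-Px\|^2)^{1/2}$ gives
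$$d(E)\le4\max\{d(PE),\,d(\ker P)\}.\tag{2.1}$$

For $f\in E^*$ and $v\in E$, let $f\otimes v$ be the operator $x\mapsto f(x)v$. With the terminology of Kalton and Randrianantoanina [16], we call $(f,v)$ a (normalized) *Flinn pair* of $E$ if
$$\|f\|=f(v)=1,\qquad\|I-f\otimes v\|\le1 .$$
In this case $1\le\|v\|\le2$. The following fact is standard.

**Lemma 2.1.** *If $f\ne0$, $v\ne0$ and $\|I-f\otimes v\|\le1$, then $f(v)>0$, and suitable positive multiples of $f$ and $v$ form a Flinn pair.*

*Proof.* For $t\ge0$ the operator
$$e^{-t}e^{t(I-f\otimes v)}=I-\Big(\int_0^te^{-sf(v)}\,ds\Big)f\otimes v$$
is contractive. Letting $t\to\infty$ shows that $f(v)>0$ and that $I-f\otimes v/f(v)$ is contractive. ∎

The *John norm* of a finite-dimensional normed space $G$ is the Euclidean norm $|\cdot|_G$ whose unit ball is the ellipsoid of maximal volume in $B_G$ [13]. Thus $\|x\|\le|x|_G$.

**Lemma 2.2.** *If $S$ is a contractive operator on $G$ of defect at most $k$, then $|Sx|_G\le(k+1)|x|_G$ for all $x\in G$.*

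*Proof.* Let $n=\dim G$, let $\mathcal E$ be the ellipsoid, and let $A=(SS^*)^{1/2}$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n\ge 0$. Since $A\mathcal E=S\mathcal E\subset B_G$, we have $((1-t)I+tA)\mathcal E\subset B_G$ for $0\le t\le1$. Hence $\det((1-t)I+tA)\le1$. Differentiation at $t=0$ gives the familiar inequality $\sum_i\sigma_i\le n$.

The operator $S$ fixes a subspace of dimension at least $n-k$, so $\sigma_i\ge1$ for $i\le n-k$. Therefore $\sigma_1\le k+1$. ∎

A space $X$ has *cotype* $q\in[2,\infty)$ with constant $\gamma$ if
$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\gamma\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\Big)^{1/2}$$
for all finite families in $X$, where the $\varepsilon_i$ are independent random signs. The best constant for $q=2$ is denoted by $C_2(X)$. We use three published results.

- If, for some $m$, a space has no $3/2$-copy of $\ell_\infty^m$, then it has finite cotype. In a space of finite cotype, Gaussian and Rademacher averages are equivalent (Maurey and Pisier [19]).
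- The Gaussian cotype 2 constant of a $k$-dimensional space can be computed, up to an absolute factor, on families of $k$ vectors (Tomczak-Jaegermann [22]).
- If $V$ has dimension $k$ and John ellipsoid $\mathcal E$, then $\operatorname{vr}(V)=(\operatorname{vol}B_V/\operatorname{vol}\mathcal E)^{1/k}$ is at most an absolute multiple of $C_2(V)(1+\log C_2(V))^4$ (Bourgain and Milman [2]).

Call $v_1,\dots,v_k$ *separated* if $\operatorname{dist}(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\})\ge1/8$ for every $i$. Let $\lambda_k$ be Lebesgue measure on $\mathbb R^k$.

**Lemma 2.3.** *Let $X$ have finite cotype and let $a>0$. If $k$ is large enough, then all separated $v_1,\dots,v_k\in X$ satisfy*
$$\lambda_k\Big\{t:\Big\|\sum_it_iv_i\Big\|\le2\Big\}<a^k .$$

*Proof.* Let $V$ be the span of the $v_i$, and let $X$ have cotype $q$. The first two results above and Hölder's inequality give $C_2(V)=O(k^{1/2-1/q})$. The third then gives $\operatorname{vr}(V)=o(\sqrt k)$, uniformly in $V$.

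Normalize volume on $V$ by its John norm. Euclidean distances dominate the original ones, so $|\det(v_1,\dots,v_k)|\ge8^{-k}$. If the asserted inequality failed, we would have $\operatorname{vol}B_V\ge(a/16)^k$. Since $(\operatorname{vol}\mathcal E)^{1/k}\le5/\sqrt k$, this would give $\operatorname{vr}(V)\ge a\sqrt k/80$. ∎

The next lemma combines Troyanski's renorming theorem, the density of locally uniformly convex norms on the dual, and the smooth variational principle. See [7, Chapters I, II and VII].

**Lemma 2.4.** *Let $E$ be reflexive.*

(i) *There is a norm $\|\cdot\|_0$ on $E$ whose square is Fréchet differentiable and which satisfies $\|x\|\le\|x\|_0\le2\|x\|$.*

(ii) *Let $h:E\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and bounded below, and let $\varepsilon>0$. Then there is a Fréchet differentiable $g$ with $|g|\le\varepsilon$ and $\|g'\|\le\varepsilon$ such that $h+g$ attains its minimum.*

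For $0<c\le1$ and $m\in\mathbb N$, let $\mathcal X(c,m)$ be the class of reflexive spaces $E$ which contain no 2-copy of $\ell_\infty^m$ and satisfy the following condition.

$(H_c)$ *For every 1-complemented subspace $F$ of $E$ and every nonzero $x\in F$, there is a Flinn pair $(f,v)$ of $F$ with $f(x)\ge c\|x\|$.*

This class is closed under passage to 1-complemented subspaces.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Limits in $n$ are taken along $\mathcal U$, and "almost all $n$" refers to a set in $\mathcal U$. Sequences need only be defined for almost all $n$. Let $X=(E_n)_{\mathcal U}$ be the ultraproduct [12] of a sequence in $\mathcal X(c,m)$. A $3/2$-copy of $\ell_\infty^m$ in $X$ would give a 2-copy in almost all $E_n$. So $X$ has finite cotype.

Let $\mathcal S(X)$ be the set of operators $(S_n)_{\mathcal U}$, where the $S_n$ are contractive operators on $E_n$ with uniformly bounded defects. It is a semigroup containing $I$. A closed subspace of $X$ is *invariant* if every member of $\mathcal S(X)$ maps it into itself. We write $\operatorname{Lat}X$ for the set of invariant subspaces.

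A *flat* is a subspace $F=PX=(P_nE_n)_{\mathcal U}$, given together with contractive projections $P_n$ of uniformly bounded defects. A *pair on $F$* is the ultraproduct $(f,v)$ of Flinn pairs of the spaces $P_nE_n$. Its vector $v$ is called a *Flinn vector* of $X$. The projection $P'=(I-f\otimes v)P$ defines a new flat $F\cap\ker f$, which we say is obtained from $F$ by a *cut*.

**Lemma 2.5.** *Let $F=PX$ be a flat and let $L,L_1,\dots,L_k\in\operatorname{Lat}X$.*

(a) *For every nonzero $x\in F$ there is a pair $(f,v)$ on $F$ with $f(x)\ge c\|x\|$.*

(b) *We have $PL=L\cap F$. If $(f,v)$ is a pair on $F$ and $f$ does not vanish on $L\cap F$, then $v\in L$.*

(c) *A Flinn vector in the closure of $L_1+\dots+L_k$ belongs to some $L_i$.*

(d) *Let $G$ be obtained from $F$ by finitely many cuts, and let $Q:F\to G$ be the product of the corresponding projections. If $(f,v)$ is a pair on $F$ with $f|_G\ne0$ and $Qv\ne0$, then a multiple of $Qv$ is the vector of a pair on $G$.*

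*Proof.* Part (a) follows from $(H_c)$. Since $P\in\mathcal S(X)$, we have $PL=L\cap F$.

The operator $A=P-P'$, given by $Ax=f(Px)v$, preserves every invariant subspace. This proves (b). Since $Av=v$, in the situation of (c) the operator $A$ cannot vanish on all the $L_i$. So $v\in L_i$ for some $i$.

For (d), apply Lemma 2.1, for almost all $n$, to the contractive operator
$$Q_n(I-f_n\otimes v_n)|_{G_n}=I-f_n|_{G_n}\otimes Q_nv_n .$$
The resulting vectors are multiples of $Q_nv_n$ with norms between 1 and 2. ∎

## 3. Main results

We begin by counting invariant subspaces.

**Theorem 3.1.** *Let $X$ be the ultraproduct of a sequence in $\mathcal X(c,m)$. Then $\operatorname{Lat}X$ is finite.*

*Proof.* Let $X$ have cotype $q$ with constant $\gamma$. Fix an integer $N$ with $cN^{1/q}\ge6\gamma$.

A *tower of length $\ell$* is a family of invariant subspaces $M_j\subsetneq L_j$, $1\le j\le\ell$, such that
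$$\text{every Flinn vector in }L_i\text{ belongs to }M_j\text{ whenever }i<j.\tag{3.1}$$
Fix a tower. An index $j$ is *alive* in a flat $F$ if $M_j\cap F\ne L_j\cap F$.

*Step 1: At most one index ceases to be alive at each cut.*

Suppose that $j$ is alive in $F$ but not in $F\cap\ker f$, where $(f,v)$ is a pair on $F$. Take $x\in(L_j\cap F)\setminus M_j$. Then
$$x-f(x)v\in L_j\cap F\cap\ker f\subset M_j .$$
Hence $f(x)\ne0$ and $v\in L_j\setminus M_j$. By (3.1), this can hold for only one $j$.

*Step 2: Long towers produce sets of large volume.*

A *$k$-box in $F$ at the index $j$* is a set
$$D=\Big\{x+\sum_{i=1}^kt_iv_i:t\in\Delta\Big\}\subset B_F$$
with the following properties:

- $x\in L_j\cap F$ and $\operatorname{dist}(x,M_j)\ge1/2$;
- $v_1,\dots,v_k$ are separated and belong to $M_j\cap F$;
- $\Delta\subset\mathbb R^k$ is compact and $\lambda_k(\Delta)\ge N^{-k}$.

A 0-box is a single point, of measure one. Put $\ell_0=1$ and $\ell_{k+1}=N(\ell_k+18^kN)$. We prove the following by induction on $k$.

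*If $F$ is a flat and $J$ is a set of $\ell_k$ indices alive in $F$, then $F$ contains a $k$-box at an index in $J$.*

For $x\in F$, Lemma 2.5(b) gives $\operatorname{dist}(x,M_j)=\operatorname{dist}(x,M_j\cap F)$. So the case $k=0$ is Riesz's lemma.

Assume the assertion for $k$, and let $J$ consist of $\ell_{k+1}$ indices alive in $F$. Divide $J$ into consecutive blocks $J_1>J_2>\dots>J_N$, each of size $\ell_k+18^kN$. We construct flats $F=G_0\supset G_1\supset\dots\supset G_N$, each obtained from the preceding one by at most $18^k$ cuts. Let $Q_a:F\to G_a$ be the product of the projections used.

Suppose that $G_{a-1}$ has been constructed. By Step 1, at least $\ell_k$ indices of $J_a$ are alive in it. So it contains a $k$-box $D_a$ at an index $j_a\in J_a$. Let $V_a$ be the span of the $k$ vectors of this box. We choose $G_a$ so that every pair $(f,v)$ on $F$ satisfies
$$\operatorname{dist}(v,V_a)<\tfrac18\ \text{ and }\ f|_{G_a}\ne0\quad\Longrightarrow\quad\|Q_av\|<\tfrac12 .\tag{3.2}$$

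To do this, start with $G_{a-1}$. Whenever a pair $(f,v)$ on $F$ violates (3.2) for the current flat, make the cut supplied by Lemma 2.5(d). All later projections annihilate $v$. Therefore the successive violating vectors have mutual distances at least $1/2$. Nearby points of $V_a$ have norm at most $17/8$ and mutual distances greater than $1/4$. By comparison of volumes there are at most $18^k$ such points. So the procedure stops after at most $18^k$ cuts.

Let $z_a$ be the barycenter of $D_a$. Then $z_a\in L_{j_a}\cap G_{a-1}$ and $1/2\le\|z_a\|\le1$. By cotype, some choice of signs gives $\|\sum_a\pm z_a\|\ge3/c$. By Lemma 2.5(a), there is a pair $(f,v)$ on $F$ with $\sum_a|f(z_a)|\ge3$. Each term is at most one. Hence there are three indices $a<b<e$ with
$$|f(z_a)|,\ |f(z_b)|,\ |f(z_e)|\ \ge\ 1/N .$$
Lemma 2.5(b) gives $v\in L_{j_e}$. Since $j_e<j_b<j_a$, condition (3.1) yields $v\in M_{j_a}\cap M_{j_b}$.

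The vector $v$ has distance at least $1/8$ from one of $V_a$ and $V_b$. Indeed, suppose that $\operatorname{dist}(v,V_a)<1/8$. Since $z_b\in G_a$, (3.2) gives $\|Q_av\|<1/2$. For $w\in V_b\subset G_a$ we then have
$$2\|v-w\|\ge\|(I-Q_a)(v-w)\|=\|v-Q_av\|>\tfrac12 .$$

Let $D$ be the corresponding box, $D_a$ or $D_b$. Write its points as $y(t)$, $t\in\Delta$, and let $z$ be its barycenter. Let $D'$ be the union of the segments $[y,\,y-f(y)v]$ over $y\in D$. Both endpoints of each segment lie in $B_F$, so $D'\subset B_F$. With $v$ as the last of its $k+1$ vectors, the coordinate set of $D'$ has measure
$$\int_\Delta|f(y(t))|\,dt\ \ge\ |f(z)|\,\lambda_k(\Delta)\ \ge\ N^{-k-1}.$$
Thus $D'$ is a $(k+1)$-box in $F$, and the induction is complete.

*Step 3: For some $\ell$ there is no tower of length $\ell$.*

All indices are alive in $X$, so a tower of length $\ell_k$ gives a $k$-box. Subtracting one point of this box from the others, we get
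$$\lambda_k\Big\{t:\Big\|\sum_it_iv_i\Big\|\le2\Big\}\ge N^{-k}.$$
For large $k$ this contradicts Lemma 2.3.

*Step 4: Conclusion.*

If invariant subspaces $M\subsetneq L$ contained the same Flinn vectors, then repeating $(M,L)$ would give towers of every length. By considering intersections, we see that an invariant subspace is determined by the Flinn vectors it contains.

For a Flinn vector $v$, let $[v]$ be the smallest invariant subspace containing it. Suppose that $[v_1],\dots,[v_\ell]$ are distinct. Number them so that $[v_j]\not\subset[v_i]$ for $i<j$. Let $L_j$ be the closure of $[v_1]+\dots+[v_j]$, with $L_0=\{0\}$. By Lemma 2.5(c), $v_j\notin L_{j-1}$. So the subspaces $L_{j-1}\subsetneq L_j$ form a tower of length $\ell$, contrary to Step 3.

Hence there are fewer than $\ell$ subspaces $[v]$, and fewer than $2^\ell$ invariant subspaces. ∎

In finite dimensions the next statement follows directly from Lemma 2.2. Theorem 3.1 extends it to the whole class.

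**Corollary 3.1.** *Every nonzero $E\in\mathcal X(c,m)$ has a linear subspace $H$, not necessarily closed, with an inner product norm $|\cdot|$ such that:*

(i) *$\|h\|\le|h|$ for all $h\in H$, and $|h|\le2\|h\|$ for some $h\ne0$;*

(ii) *if $S$ is contractive on $E$ with defect at most $k$, then $SH\subset H$ and $|Sh|\le(k+1)|h|$ for all $h\in H$.*

*Proof.* Take an ultrafilter on the finite-dimensional subspaces $G$ of $E$ which contains every set $\{G:G\supset G_0\}$. For $u\ne0$, put
$$|x|_u=\lim_G|x|_G/|u|_G\in[0,\infty].$$
This is a seminorm satisfying the parallelogram law on the subspace where it is finite. If $G$ contains the range of $I-S$, then $SG\subset G$. So Lemma 2.2 gives
$$|Sx|_u\le(k+1)|x|_u,\qquad|f(x)v|_u\le3|x|_u\tag{3.3}$$
for $S$ as in (ii) and for every Flinn pair $(f,v)$ of $E$. Let $a(u)=\inf\{|x|_u:\|x\|=1\}$, which is finite. If $a(u)>0$ for some $u$, then $|\cdot|_u/a(u)$ has the required properties.

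Suppose that $a(u)=0$ for all $u$. By $(H_c)$ and (3.3), we can choose Flinn pairs $(f_i,v_i)$ successively so that $|v_{i+1}|_{v_i}\le1/i$. Then $|v_j|_{v_i}\le1/i$ for all $j>i$. So (3.3) gives
$$|f_i(Sv_j)|\le3(k+1)/i\qquad(j>i).$$
In the ultrapower $X$ of $E$, put $w_j=(v_{n+j})_{\mathcal U}$ and $g_j=(f_{n+j})_{\mathcal U}$. Then $g_i(w_i)=1$, while $g_i(Sw_j)=0$ for $j>i$ and $S\in\mathcal S(X)$. Thus the closed spans of the sets $\{Sw_j:j\ge i,\ S\in\mathcal S(X)\}$ form a strictly decreasing sequence of invariant subspaces. This contradicts Theorem 3.1. ∎

Next we prove the linear form of the dichotomy.

**Theorem 3.2.** *For all $c$ and $m$, we have $\sup\{d(E):E\in\mathcal X(c,m)\}<\infty$.*

*Proof.* Call a sequence $(E_n)$ in $\mathcal X(c,m)$ *bad* if $\lim d(E_n)=\infty$, and suppose that bad sequences exist. By Theorem 3.1, we may choose one whose ultraproduct $X$ has the least possible number of invariant subspaces. Let $H_n\subset E_n$ be given by Corollary 3.1, and put $\mathcal E_n=\{h\in H_n:|h|\le1\}$.

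For a sequence $t=(t_n)$ of numbers $t_n\ge1$, let $L_t$ be the closure in $X$ of
$$\{(h_n)_{\mathcal U}:\ h_n\in H_n,\ \sup_n\|h_n\|<\infty,\ \sup_n|h_n|/t_n<\infty\}.$$
By Corollary 3.1(ii), each $L_t$ is invariant. Any two sequences are comparable for almost all $n$, so these subspaces form a chain. Let $L$ be the smallest one, which corresponds to $t_n=1$. By Corollary 3.1(i), $L\ne\{0\}$.

*Step 1: There are continuous seminorms $\rho_n$ on $E_n$ such that*
$$\lim\rho_n(x_n)=\operatorname{dist}(x,L)\quad\text{for every }x=(x_n)_{\mathcal U}\in X.\tag{3.4}$$

Among the finitely many subspaces $L_t$ with $\lim t_n=\infty$, choose the smallest, and fix such a $t$. We claim that $L_t=L$.

Otherwise there are $x\in L_t$ and $\eta>0$ with $\operatorname{dist}(x,L)>\eta$. For each fixed $s$, we have $\operatorname{dist}(x_n,s\mathcal E_n)>\eta$ for almost all $n$. Let $s_n$ be the largest integer $s\le n$ with this property. Then $\lim s_n=\infty$, and $x$ has distance at least $\eta$ from the subspace associated with the sequence $(\sqrt{s_n})$. That subspace contains $L_t$, a contradiction.

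Now put
$$\rho_n(y)=\inf\{\|y-h\|+|h|/t_n:\ h\in H_n\}.$$
Since $\lim t_n=\infty$, sequences with $\sup_n|h_n|<\infty$ show that $\lim\rho_n(x_n)\le\operatorname{dist}(x,L)$. Conversely, choose $h_n$ within $1/n$ of the infimum for $x_n$. Then $\|h_n\|$ and $|h_n|/t_n$ are bounded, so $(h_n)_{\mathcal U}\in L_t=L$. This gives the reverse inequality.

*Step 2: Choice of projections.*

Let $\mathcal P_n$ be the set of contractive projections $P$ on $E_n$ such that
$$\rho_n(y-Py)\le\tfrac18\|y\|\qquad(y\in E_n).\tag{3.5}$$
It contains $I$. Write $P'\le P$ if $P'P=PP'=P'$.

By reflexivity, a chain in $\mathcal P_n$, directed downwards, has a cluster point $P_\infty$ in the weak operator topology. Separate continuity of multiplication gives $P_\infty P=PP_\infty=P_\infty$ for every $P$ in the chain, and then $P_\infty^2=P_\infty$. The norm and $\rho_n$ are weakly lower semicontinuous, so $P_\infty\in\mathcal P_n$.

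By Zorn's lemma, $\mathcal P_n$ has a minimal element $P_n$. Put $F_n=P_nE_n$ and $N_n=\ker P_n$. The defects of the $P_n$ need not be bounded.

*Step 3: The sequence $(F_n)$ is bad.*

We first show that there is an integer $s$ such that, for almost all $n$,
$$\operatorname{dist}(y,s\mathcal E_n)<\tfrac14\qquad\text{for all }y\in B_{N_n}.\tag{3.6}$$
If not, let $s_n$ be the largest integer $s\le n$ for which (3.6) fails, and choose $y_n\in B_{N_n}$ witnessing the failure. Then $\lim s_n=\infty$, so $\operatorname{dist}((y_n)_{\mathcal U},L)\ge1/4$. This contradicts (3.4) and (3.5).

The operator $I-P_n:(H_n,|\cdot|)\to N_n$ has norm at most 2. By (3.6), each $y\in B_{N_n}$ admits $h\in s\mathcal E_n$ with
$$\|y-(I-P_n)h\|=\|(I-P_n)(y-h)\|\le\tfrac12 .$$
By iteration, the extension of this operator to the completion of $H_n$ maps the ball of radius $2s$ onto a set containing $B_{N_n}$. A quotient of a Hilbert space is a Hilbert space, so $d(N_n)\le4s$. By (2.1), $\lim d(F_n)=\infty$.

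*Step 4: The subspace $L$ comes from an invariant subspace of $Y=(F_n)_{\mathcal U}$.*

Put $P=(P_n)_{\mathcal U}$, so that $Y=PX$. For $M\in\operatorname{Lat}Y$, let $\widehat M$ be the closed span of $\{Sx:S\in\mathcal S(X),\ x\in M\}$. Then $\widehat M\in\operatorname{Lat}X$ and $M\subset\widehat M$.

For $S\in\mathcal S(X)$, the compression $PS|_Y$ belongs to $\mathcal S(Y)$. Therefore $P\widehat M=M$, and the map $M\mapsto\widehat M$ is injective. By Step 3 and the minimal choice of $X$, it is also surjective. So $L=\widehat M$ for some $M\in\operatorname{Lat}Y$. In particular,
$$M\ne\{0\},\qquad PL=M\subset L .$$

*Step 5: The contradiction.*

Since $I-P$ preserves $L$, it induces a projection on $X/L$. By (3.4) and (3.5), this projection has norm at most $1/8$. It is therefore zero, that is, $(I-P)X\subset L$.

Take a nonzero $x\in M$. By $(H_c)$, there are Flinn pairs $(f_n,v_n)$ of $F_n$ whose ultraproduct $(f,v)$ satisfies $f(x)\ne0$. Since $I-f\otimes v\in\mathcal S(Y)$, we get $v\in M\subset L$.

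The operators $P_n'=(I-f_n\otimes v_n)P_n$ are contractive projections with $P_n'\le P_n$ and $P_n'\ne P_n$. Their ultraproduct $P'$ satisfies
$$y-P'y=(I-P)y+f(Py)v\in L\qquad(y\in X).$$
Applying (3.4) to almost maximizing vectors, we obtain
$$\lim\ \sup_{y\in B_{E_n}}\rho_n(y-P_n'y)=0 .$$
Thus $P_n'\in\mathcal P_n$ for almost all $n$, contrary to the minimality of $P_n$. ∎

**Corollary 3.2.** *Let $E$ be reflexive and strictly convex, and suppose that it contains no 2-copy of $\ell_\infty^m$. Suppose that for every unit vector $x$ there is a norm one functional $f$ with $f(x)\ge c>0$ whose kernel is 1-complemented. Then $d(E)$ is bounded by a constant depending only on $c$ and $m$.*

*Proof.* We verify $(H_c)$. Let $P$ be a contractive projection onto $F$, and let $x\in F$ be a unit vector. Take a Flinn pair $(f,v)$ of $E$ with $f(x)\ge c$.

If $Pv=0$, then $P$ maps the segment $[x,\,x-f(x)v]\subset B_E$ to $x$. This segment would then lie in the unit sphere, which is impossible. So $Pv\ne0$. Lemma 2.1, applied to $P(I-f\otimes v)|_F$, gives a Flinn pair of $F$ with functional $f|_F/\|f|_F\|$. Its value at $x$ is at least $c$. ∎

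**Remark 3.1.** (1) Kakutani's characterization [15] of Hilbert space uses contractive projections onto all subspaces. Corollary 3.2 needs only a norming family of hyperplanes, which in finite dimensions may be a finite family.

(2) Strict convexity cannot be omitted from Corollary 3.2. In $\mathbb R\oplus_\infty W$, the pairs $f=\frac12(1,w^*)$, $v=(2,0)$, with $\|w^*\|=1$, are Flinn pairs. These functionals and their negatives satisfy the hypothesis with $c=1/2$. Now take $W=\ell_1^k$ with $k$ large.

We now turn to nonexpansive mappings. The passage from a retraction to a contractive projection onto a tangent hyperplane goes back to [9] and [4]. Here $F(T)$ need be neither convex nor a retract, so we find the hyperplane by a variational argument.

**Theorem 3.3.** *For $0<r<1$ and $m\in\mathbb N$ there is $K(r,m)<\infty$ with the following property. Let $E$ be a reflexive Banach space, and let $T:B_E\to E$ be a nonexpansive mapping such that*
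$$Tx=x\ \text{ for }\|x\|\le r,\qquad\|Tx\|<1\ \text{ for }\|x\|=1.\tag{3.7}$$
*Then $E$ contains a 2-copy of $\ell_\infty^m$, or $d(E)\le K(r,m)$.*

*Proof.* By Theorem 3.2, it suffices to prove $(H_c)$ with $c=r/20$. If $P$ is a contractive projection onto $F$, then $PT|_{B_F}$ is nonexpansive and satisfies (3.7) in $F$. So we need only fix a unit vector $x\in E$ and find a Flinn pair of $E$ with $f(x)\ge r/20$.

*Step 1: Construction of $f$.*

Let $Z$ be the complement in $E$ of the interior of $F(T)$. It is closed and contains $x$, and all its points have norm at least $r$. With $\|\cdot\|_0$ as in Lemma 2.4, define
$$h(y,s)=\|y-sx\|_0^2+\tfrac12r^2s\qquad(y\in Z,\ 0\le s\le1),$$
and let $h=\infty$ elsewhere on $E\times\mathbb R$. By Lemma 2.4, there is a differentiable $g$, bounded by $r^2/8$ together with its two partial derivatives, such that $h+g$ has a minimum point $(y_0,s_0)$.

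Since $h(x,1)=r^2/2$, we have $h(y_0,s_0)\le3r^2/4$. Since $h(y,0)\ge r^2$ for all $y$, it follows that $s_0>0$. Also $\|y_0-s_0x\|_0\le r$.

Let $\varphi$ be the derivative of $\|\cdot\|_0^2$ at $y_0-s_0x$. Then $\|\varphi\|\le4r$. The left derivative of $h+g$ in $s$ at the minimum point is nonpositive, so $\varphi(x)\ge3r^2/8$. Hence $\psi=\varphi+\partial_yg(y_0,s_0)$ satisfies $\psi(x)\ge r^2/4$ and $\|\psi\|\le5r$. Put $f=\psi/\|\psi\|$. Then $f(x)\ge r/20$.

*Step 2: A cone of fixed points.*

Minimality in $y$ gives $f(y-y_0)\ge-o(\|y-y_0\|)$ as $y\to y_0$ in $Z$. Thus, given $0<\eta<1/8$, there is $\delta>0$ such that
$$y_0-z\in F(T)\quad\text{whenever }0<\|z\|\le\delta\text{ and }f(z)\ge\eta\|z\|.\tag{3.8}$$
Since $F(T)$ is closed, it contains $y_0$. By (3.7), $\|y_0\|<1$. Since $y_0\in Z$, there is $y\in B_E$ with $\|y-y_0\|\le\eta\delta/4$ and $u=y-Ty\ne0$.

Suppose that $\|z\|=\delta/2$ and $f(z)\ge2\eta\|z\|$. Then (3.8), applied to $z-(y-y_0)$, gives $y-z\in F(T)$. Therefore
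$$\|z-u\|=\|Ty-T(y-z)\|\le\|z\| .$$
By convexity and homogeneity of the norm,
$$\|z+tu\|\ge\|z\|\quad\text{whenever }t\ge0\text{ and }f(z)\ge2\eta\|z\|.\tag{3.9}$$

*Step 3: Construction of $v$.*

Choose a unit vector $e$ with $f(e)=1$. For a unit vector $w\in\ker f$, inequality (3.9) applies to $z=w+4\eta e$. It gives $\|w+tu\|\ge1-8\eta$ for $t\ge0$. By symmetry and scaling,
$$\|w+tu\|\ge(1-8\eta)\|w\|\qquad(w\in\ker f,\ t\in\mathbb R).$$
In particular $f(u)\ne0$. The vector $v_\eta=u/f(u)$ satisfies $f(v_\eta)=1$ and $\|I-f\otimes v_\eta\|\le(1-8\eta)^{-1}$.

The vectors $v_\eta$ remain bounded as $\eta\to0$. If $v$ is a weak cluster point, then $(f,v)$ is a Flinn pair. ∎

**Corollary 3.3.** *Let $E$ be reflexive and have cotype $q<\infty$ with constant $\gamma$. Suppose that $C$ is a nonexpansive retract of $E$ with*
$$x_0+aB_E\subset C\subset x_0+bB_E,\qquad 0<a\le b.$$
*Then $d(E)$ is bounded by a constant depending only on $b/a$, $q$ and $\gamma$.*

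*Proof.* If $Q$ is the retraction, then $Tx=(Q(x_0+2bx)-x_0)/(2b)$ satisfies (3.7) with $r=a/(2b)$. The cotype inequality excludes 2-copies of $\ell_\infty^m$ for $m>(2\gamma)^q$. ∎

A mapping $T:C\to E$ is *weakly inward* if, for each $x\in C$, the point $Tx$ lies in the closure of $\{x+t(y-x):y\in C,\ t\ge0\}$.

**Corollary 3.4.** *Let $E$ be finite-dimensional, or reflexive and strictly convex. Let $C\supset B_E$ be closed and convex, and let $T:C\to E$ be nonexpansive and weakly inward. Suppose that $F(T)$ contains $rB_E$, where $r>0$, and lies in the open unit ball. Then $E$ contains a 2-copy of $\ell_\infty^m$, or $d(E)\le K(r,m)$.*

*Proof.* For $u\in C$, the mapping $x\mapsto(u+Tx)/2$ is a weakly inward strict contraction. By Caristi's theorem [5], it has a unique fixed point $Ru\in C$. The mapping $R:C\to C$ is nonexpansive, and $F(R)=F(T)$.

Every nonempty bounded closed convex $R$-invariant subset of $C$ contains a fixed point of $R$. In finite dimensions this is Brouwer's theorem. In the strictly convex case, the point of least norm is fixed, because $R0=0$. Under this condition, in a reflexive space, Bruck's theorem [3] gives a nonexpansive retraction of $C$ onto $F(R)$. Its restriction to $B_E$ satisfies (3.7). ∎

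**Remark 3.2.** (1) The first alternative in Theorem 3.3 is necessary. Truncating each coordinate to $[-r,r]$ gives a nonexpansive mapping satisfying (3.7) in every $\ell_\infty^n$.

(2) The bound must depend on $r$. The same truncation satisfies (3.7) in $\ell_1^k$ when $r<1/k$. These spaces have a common cotype 2 constant, and $d(\ell_1^k)=\sqrt k$. So for large fixed $m$, the constant $K(r,m)$ grows at least like $r^{-1/2}$ as $r\to0$.

(3) The Lipschitz constant 1 cannot be replaced by any larger number. Let $\Pi$ be the radial retraction onto $rB_E$, which is 2-Lipschitz. In every Banach space and for $0<\varepsilon<1$, the mapping $(1-\varepsilon)I+\varepsilon\Pi$ is $(1+\varepsilon)$-Lipschitz and satisfies (3.7).

**Remark 3.3.** (1) Corollary 3.3 applies to the sunny nonexpansive retractions assumed in [21] and in Theorems 3.2 and 3.3 of [14]. Under a fixed cotype bound, and on bodies with a fixed ratio of outer to inner radius, those hypotheses can hold only within a bounded Banach–Mazur distance of Hilbert space.

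(2) Theorem 3.3 also holds, with the same constant, for nonreflexive spaces that are the closure of a directed union of finite-dimensional 1-complemented subspaces. One applies the theorem to each subspace and passes to an ultralimit of the inner product norms. This includes all spaces with a monotone basis. We have not treated other nonreflexive spaces.

(3) The proof gives no explicit value of $K(r,m)$. We do not know whether, for fixed $m$, it can be taken polynomial in $1/r$.
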